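# A Short Proof of the Error Tolerance of CodeNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** CodeNet, due to Dutta, Bai, Low and Grover, trains a neural network on a grid of unreliable nodes. Its main theorem states that a prescribed number of arbitrary errors can be corrected, and that any number of continuously distributed errors is detected with probability 1. We give a short, self-contained proof. It rests on one observation: once the outputs of all other nodes are fixed, an erroneous node has only finitely many outputs that the decoder could accept as correct. This replaces the rank, null-space and dimension calculations of the original proof. The strategy, the node count and the decoding rule are unchanged, and the hypothesis on the noise is weaker.

## I. Introduction

Von Neumann [2] asked how reliable computation can be obtained from unreliable parts. For the training of Deep Neural Networks (DNNs), Dutta, Bai, Low and Grover [1] gave an answer based on Maximum Distance Separable (MDS) codes. Their strategy, CodeNet, encodes each weight matrix once, keeps it encoded through the updates, and checks every matrix-vector product. A few errors are corrected on the spot. When there are too many, the system has to notice and return to a checkpoint.

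This last guarantee takes most of the work in [1], because a large error pattern could deceive the decoder in two ways. It could pass for no error at all, or it could pass for a small error on a different codeword.

**Summary of Results:** We prove the error-tolerance theorem [1, Theorem 1] for all grid sizes, error budgets and systematic MDS codes. Both kinds of deception are excluded by one finiteness lemma with a two-sentence proof.

### A. Related Works

The preservation of checksums under matrix operations is the basis of Algorithm-Based Fault Tolerance [3], [4]. Its use in CodeNet is due to [1].

The proof in [1, Appendix B] passes to a parity-check matrix and computes its spark to obtain unique decoding. It then applies rank–nullity to submatrices to exclude undetected errors. A third argument splits the support of a null vector and compares the dimensions of two range spaces to exclude miscorrection. Comparisons of subspaces also underlie the almost-everywhere uniqueness theorems of sparse recovery [5], [6]. A follow-up to CodeNet [7, Theorem 3] shows that a real $(q,k)$ MDS code corrects $q-k-1$ Gaussian errors almost surely, and [8] gives an efficient decoder for interleaved Reed–Solomon codes in that setting.

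Our method is closest to the counting arguments for random errors over finite alphabets of McEliece and Swanson [9] and of Rudra and Uurtamo [10]. These also use the fact that sufficiently many symbols determine a codeword. Fixing all random variables but one is a standard device, familiar from [11]. In [12, Proposition 1], a fresh random measurement is similarly shown not to confirm a wrong estimate. The $2\times2$ example in [1] already suggests looking at consistent subsets of outputs. Our contribution is to obtain the whole theorem from this elementary viewpoint.

### B. Key Simplifications

(i) **Finite sets replace subspaces.** A subspace argument must show that the bad subspaces are proper and that the noise avoids proper subspaces. We need only that continuous noise avoids a finite set.

(ii) **One argument covers all cases.** Detection, absence of miscorrection and location of the errors follow from a single statement.

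(iii) **The argument applies directly to nodes.** Several erroneous nodes in one row, whose errors might cancel, need no separate treatment.

## II. Background and Problem Formulation

### A. Background: Operations at One Layer

Fix a layer with weight matrix $W$, input $x$, backpropagated error $\delta$ and learning rate $\eta$. Its three expensive operations are:

**[Step O1]** Compute $Wx$.

**[Step O2]** Compute $W^T\delta$.

**[Step O3]** Replace $W$ by $W+\eta\,\delta x^T$.

A check follows each of O1 and O2. The nonlinear activation and the diagonal scaling act on the checked products.

### B. Assumptions

A node is *erroneous* at a check if it errs in its product, or if it holds data corrupted in an earlier step, such as O3. All other nodes hold correct data and return correct outputs. Communication and error-free arithmetic are exact. The two error models come from [1].

**Error Model 1 (worst case):** Errors occur only in O1, O2 and O3, at no more than $t_1$, $t_2$ and $t_3$ nodes respectively. Their values are arbitrary.

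**Error Model 2 (probabilistic):** Any number of nodes may err in any primary operation, including the checks. Each erroneous node returns its correct output plus noise. Given the set of erroneous nodes and the correct outputs of a step, the noise vectors are independent and *atomless*: each takes any prescribed value with probability 0.

The formal hypothesis in [1, Claim 3 and Lemma 2] is that all individual noise entries are independent and continuous. This implies ours, which allows dependence among the entries of one node's noise.

### C. Goal

Put $t=t_1+t_3$ and $t'=t_2+t_3$. We must correct $t$ erroneous nodes after O1 and $t'$ after O2, and detect larger numbers under Error Model 2. As in [1, Lemma 2], correction means exact recovery of the product.

## III. Main Result

CodeNet, described in Section IV, arranges its nodes in a grid. After O1 it either accepts a product and flags some rows for regeneration, or rolls back to a checkpoint.

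**Theorem 1 (Error Tolerance; [1, Theorem 1]).** *Let $mn=P$. CodeNet uses*

$$\hat P=P+2n(t_1+t_3)+2m(t_2+t_3)$$

*nodes. At any layer and iteration, its check after O1 has the following properties.*

*(a) Under either error model, suppose that the erroneous nodes occupy at most $t$ rows, as is the case when there are at most $t$ of them. Then the check recovers $Wx$ and flags exactly the rows whose sums are wrong.*

*(b) Under Error Model 2 with $t\ge1$, the following holds with probability 1 for any number of erroneous nodes. If they occupy at most $t$ rows, exactly those rows are flagged, and regeneration restores them. If they occupy more than $t$ rows, the check calls for a roll-back.*

*(c) Under Error Model 2 with $t\ge1$, an error in carrying out the check itself causes a roll-back with probability 1.*

*The same statements hold after O2, with columns, $t'$ and $W^T\delta$ in place of rows, $t$ and $Wx$.*

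The condition $t\ge1$ is implicit in [1], since for $t=0$ there are no parity rows to check. The proof is in Appendix A.

## IV. The CodeNet Strategy

This section restates the construction of [1] in the notation of our proof.

### A. Notation

A systematic $(q,k)$ MDS code is given by a real $k\times q$ matrix $G$ that begins with the identity and has every $k\times k$ submatrix invertible. It encodes equal-sized vectors or matrices $u_0,\dots,u_{k-1}$ as the *codeword* with blocks $\sum_a G_{a,i}u_a$, for $0\le i<q$. Inverting a submatrix shows that

$$\text{two codewords that agree in } k \text{ positions are equal.}\tag{1}$$

Such codes exist for all $q\ge k$ by the Reed–Solomon construction [13]. Take $G_{a,i}=\ell_a(i)$, where the $\ell_a$ are the Lagrange polynomials for the points $0,\dots,k-1$. The submatrices are invertible because a polynomial of degree less than $k$ with $k$ zeros vanishes.

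Fix any systematic MDS codes with parameters $(m+2t,m)$ and $(n+2t',n)$. Let $A_i$ be the matrix that cuts a vector into $m$ equal parts and returns block $i$ of its codeword in the first code. Define $B_j$ likewise for the second code, with $n$ parts. As in [1], $m$ and $n$ divide the respective dimensions of $W$. For $i<m$ and $j<n$ these matrices simply select parts, so

$$\sum_{i<m}A_i^TA_i=I,\qquad \sum_{j<n}B_j^TB_j=I.\tag{2}$$

### B. Layout of Nodes

Among the pairs $0\le i<m+2t$, $0\le j<n+2t'$, there is a node $(i,j)$ whenever $i<m$ or $j<n$. Its correct data are

$$W_{ij}=A_iWB_j^T,\qquad x_j=B_jx,\qquad \delta_i=A_i\delta .$$

Each $W_{ij}$ has $1/P$ times as many entries as $W$.

### C. Strategy Description

*1) Feedforward:* The nodes with $j<n$ compute $W_{ij}x_j$. Summing along rows gives a word $y=(y_0,\dots,y_{m+2t-1})$.

*2) Check:* Call a codeword a *candidate* if it differs from $y$ in at most $t$ positions. If there is no candidate, CodeNet rolls back. Otherwise it accepts the first $m$ blocks of a candidate as $Wx$, and flags the rows where that candidate differs from $y$.

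This is the rule of [1], which asks for an error $e$ with at most $t$ nonzero blocks and the same syndrome as $y$. Equality of syndromes just says that $y-e$ is a codeword.

*3) Regeneration:* Each active node in a flagged row rebuilds its block from $m$ unflagged nodes in its column, and copies $x_j$ from one of them.

*4) Backpropagation:* The nodes with $i<m$ compute $W_{ij}^T\delta_i$ and sum along columns. The check and regeneration are as above, with rows and columns exchanged.

*5) Update:* Every node adds $\eta\,\delta_ix_j^T$ to its block.

### D. Decentralized Implementation

Every active node carries out the check. After detection, and again after decoding, the nodes compare their reports in a verification step, which [1] assumes to be error-free. Any disagreement causes a roll-back.

## V. Discussion and Conclusions

Linearity is needed in CodeNet to make the error-free outputs form a codeword and to keep the weights encoded. After that, its error tolerance depends only on property (1) and on independent atomless noise. Appendix B shows that the same argument gives a bound for discrete noise and recovers the larger correction radius of [7]. It also explains why two of the hypotheses are needed.

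## Appendix A: Proof of the Error Tolerance

**Lemma 1.** *Consider a code of length $q$ satisfying (1), and fix all blocks of a word $y$ except $y_i$. There are at most $\binom{q-1}{k}$ values of $y_i$ for which some codeword agrees with $y$ in position $i$ and in $k$ other positions.*

*Proof.* There are $\binom{q-1}{k}$ choices for the other positions. By (1), each choice matches at most one codeword, and so allows at most one value of $y_i$. ∎

*Proof of Theorem 1.* The layout has $mn+2tn+2t'm=\hat P$ nodes. The definitions and (2) give

$$\sum_{j<n}W_{ij}x_j=A_i(Wx),\qquad \sum_{i<m}W_{ij}^T\delta_i=B_j(W^T\delta),$$

$$W_{ij}+\eta\,\delta_ix_j^T=A_i\,(W+\eta\,\delta x^T)\,B_j^T.$$

Thus the error-free sums are the codewords of $Wx$ and $W^T\delta$, and an error-free update keeps a node's block correct. Transposition exchanges the two checks, so it suffices to treat O1.

Let $z$ be the codeword of $Wx$, and let $F$ be the set of rows containing an erroneous active node. Then $y$ agrees with $z$ outside $F$. Every candidate agrees with $y$ in at least $m+t$ positions.

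**(a)** Suppose $|F|\le t$. Then $z$ is a candidate. Any candidate agrees with $y$ in at least $m$ positions outside $F$, and hence equals $z$ by (1). The check therefore returns $Wx$ and flags exactly the rows with $y_i\ne z_i$.

**(b)** Condition on the set of erroneous nodes and on the correct outputs. Take $i\in F$, choose an erroneous node in row $i$, and fix the noise of all other nodes. This fixes every block of $y$ except $y_i$, which is a constant plus atomless noise.

A candidate that agrees with $y$ in position $i$ also agrees with it in at least $m+t-1\ge m$ other positions. By Lemma 1, such a candidate can exist only if $y_i$ lies in a fixed finite set, an event of probability 0. Averaging over the other noise and taking the union over $i\in F$, we obtain:

$$\text{with probability 1, every candidate differs from } y \text{ at every position of } F.\tag{3}$$

If $|F|>t$, then (3) leaves no candidate, and CodeNet rolls back.

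If $|F|\le t$, then (a) and (3) show that the flagged set is exactly $F$, so the unflagged active nodes hold correct data. The correct blocks $A_i(WB_j^T)$ in column $j$ form a codeword. By (1), any $m$ unflagged nodes in that column therefore restore the others.

**(c)** All nodes that carry out the check correctly give the same report. Suppose that some node errs, and fix the noise of all the others. Its report is atomless, so it equals the report of another given active node with probability 0. Such a node exists because $m+2t\ge3$. The verification step therefore finds a disagreement almost surely. ∎

## Appendix B: Consequences and Scope

None of the following is used in the proof above.

**Remark 1 (Discrete noise).** Suppose that each noise vector takes any one value with probability at most $\varepsilon$, and that $|F|>t\ge1$. Fix $t+1$ rows in $F$. A candidate must agree with $y$ in one of them, so the proof of (b) bounds the probability of a missed roll-back by

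$$(t+1)\binom{m+2t-1}{m}\varepsilon .$$

For $t=1$ this is $2(m+1)\varepsilon$. If the reports in (c) are treated as discrete, a unanimous report is still correct whenever at least one node carries out the check without error.

**Remark 2 (The radius of [7]).** Suppose that at most $q-k-1$ blocks of a $(q,k)$ MDS codeword receive independent atomless noise. The true codeword agrees with $y$ in at least $k+1$ positions. By Lemma 1, almost surely no codeword with that many agreements matches a noisy block. Any such codeword therefore matches $k+1$ clean blocks, and is the true one by (1).

**Remark 3 (Inherited errors must be counted).** Like [1, Theorem 1], our theorem counts the nodes that are erroneous at a given check. Under Error Model 1, a bound on new errors alone would not suffice over many iterations.

For example, take $m=n=1$, $t_1=t_2=0$ and $t_3=1$, with repetition codes. In two successive updates, add the same matrix $E$ to node $(1,0)$ and then to node $(2,0)$. If $Ex=0$ for the input between these updates, the first error goes unseen. If $Ex\ne0$ for the next input, the two erroneous nodes outvote the correct one.

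**Remark 4 (Independence is needed).** If $x_j$ is corrupted before it is broadcast to a whole column, the row sums form the codeword of $Wx'$ for a wrong input $x'$, and the check passes. Such a shared error violates the independence hypothesis, both here and in [1, Lemma 2].

An error $\xi$ in one node's own copy of $x_j$ is covered, provided that $W_{ij}\ne0$ and $\xi$ has independent atomless entries. Indeed, fixing all entries of $\xi$ except one that multiplies a nonzero column of $W_{ij}$ shows that the output noise $W_{ij}\xi$ is atomless. Its entries may be dependent, which our form of Error Model 2 allows.
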